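\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sgn}

\title{A polylogarithmic bound for list replicability via sparse votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

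\begin{document}

\maketitle

\begin{abstract}
Zhang showed that a class of $M\ge2$ binary concepts on $N\ge2$ points has list replicability number $O(\log^2M\log N)$, and Blondal, Hatami, Hatami, Lalov, and Tretiak found a short proof. This note gives a simpler one. We put a random price on each concept and choose a weighted vote of the concepts by minimizing its loss plus its price. For every realizable distribution and every accuracy, the minimizer uses only $O(\log^2M\log N)$ concepts, and rounding it gives the bound. No dimension reduction or accuracy amplification is needed.
\end{abstract}

\section{Introduction}

A learning algorithm is \emph{replicable} if independent runs on fresh data tend to return the same answer~\cite{ILPS22}. \emph{List replicability}~\cite{CMY23,DPVV23} is a version of this requirement that needs no shared randomness: each data distribution should have a short list of accurate hypotheses that contains the output with high probability. The least list size that can be achieved at every accuracy for a concept class $\cC$ is its \emph{list replicability number} $\LR(\cC)$; see Definition~\ref{def:lr}.

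For a class of $M$ concepts on $N$ points, the general upper bounds were until recently linear in $\min(M,N)$. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite[Conjecture~1.17]{BHHLT26a} conjectured that $O(\log M\log N)$ suffices. Zhang~\cite{Zha26a} obtained the first polylogarithmic bound, and Blondal et al.~\cite{BHHLT26b} then gave a much shorter proof of it along the same lines. That bound is the subject of this note.

\begin{theorem}[Main theorem]\label{thm:main}
For some absolute constant $K>0$, the inequality
\[
\LR(\cC)\le K\log^2M\log N
\]
holds for all finite classes $\cC\subseteq\{-1,1\}^X$ with $M=|\cC|\ge2$ and $N=|X|\ge2$.
\end{theorem}

Zhang~\cite{Zha26b} has since proved the conjecture itself. His proof builds on the Morse-theoretic bound of Frick, Hosseini, Myzelev, Narnapatti, and Vasileuski~\cite{FHMNV26} for the $\mathbb{Z}_2$-index, and adds an inductive construction of acyclic carriers. We do not recover that sharper bound. Our aim is a simpler proof of Theorem~\ref{thm:main}.

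The simplest earlier proof that we know is the one in~\cite{BHHLT26b}. It maps distributions to a sphere by taking square roots of Gibbs weights, and finds a net for the image by sampling. It then applies the Johnson--Lindenstrauss lemma to the net, extends the embedding by a partition of unity, and invokes covering dimension. This handles constant accuracy, and a further argument, which reweights the distribution, handles arbitrary accuracy. Of these steps we keep only the sampling. We obtain low dimension from \emph{sparsity}: a single convex program assigns to each distribution an accurate vote among few concepts. The accuracy is a coefficient of this program, and it never enters the sparsity estimate. Apart from Markov's and Jensen's inequalities, the only result we quote is Hoeffding's lemma. The construction also gives a learner with sample complexity polylogarithmic in $M$ and $N$ (Remark~\ref{rem:samples}), whereas~\cite{BHHLT26b} gives no bound on the sample size.

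Several of the ingredients are borrowed. The sampling step is Maurey's empirical method~\cite{Pis81}; its use with $O(\log^2M)$ examples and Hoeffding's lemma follows~\cite{BHHLT26b}. Exponential shifts are used to limit near-ties in the graph decompositions of Miller, Peng, and Xu~\cite{MPX13} and of Filtser~\cite{Fil20}. Our program is a support vector machine with an elastic-net penalty~\cite{ZH05,WZZ06}, and random penalty weights appear in the randomized lasso of Meinshausen and B\"uhlmann~\cite{MB10}. Rounding by shifted grids is classical in dimension theory; see~\cite{Ost65}. What we add is that one choice of exponential prices makes the solution sparse for all realizable distributions and all accuracies at once.

\paragraph{AI methodology.}
The argument and the text of this note were produced by an AI system. The proofs use no result from~\cite{Zha26a,BHHLT26b,Zha26b}.

\paragraph{Paper organization.}
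Section~\ref{sec:prelims} fixes the definitions, and Section~\ref{sec:overview} outlines the argument. We choose the prices in Section~\ref{sec:prices}, analyze the convex program in Section~\ref{sec:program}, and round its solution in Section~\ref{sec:proof}.

\subsection{Preliminaries}\label{sec:prelims}

Fix a class $\cC=\{c_1,\ldots,c_M\}\subseteq\{-1,1\}^X$ with $|X|=N$ and $M,N\ge2$. The \emph{loss} of a hypothesis $h\colon X\to\R$ under a distribution $\mu$ on $X\times\{-1,1\}$ is
\[
\loss_\mu(h)\coloneqq\tfrac12\E_{(x,y)\sim\mu}|h(x)-y|.
\]
The hypotheses we output take values in $\{-1,1\}$, so their loss is the probability that $h(x)\ne y$. They need not belong to $\cC$. A distribution is \emph{realizable} if some concept has loss zero, and $\Delta_\cC$ denotes the space of realizable distributions with the $\ell_1$ metric.

\paragraph{Closed covers.}
As in~\cite{BHHLT26b}, we define list replicability through covers. The resulting number $\LR(\cC)$ agrees with the algorithmic one by a theorem of Chase, Moran, and Yehudayoff~\cite{CMY23}.

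\begin{definition}[List replicability]\label{def:lr}
For $\eps>0$, the number $\LR(\cC,\eps)$ is the least $L$ such that $\Delta_\cC$ can be covered by finitely many closed sets $R_a$ with two properties: no distribution lies in more than $L$ of them, and each $R_a$ has a hypothesis $h_a$ with $\loss_\mu(h_a)\le\eps$ for all $\mu\in R_a$. We set $\LR(\cC)\coloneqq\sup_{\eps>0}\LR(\cC,\eps)$.
\end{definition}

\paragraph{Notation.}
We regard concepts as vectors in $\R^X$ with the standard inner product, and write $\one_x$ for the basis vector of $x\in X$. We put $t_+=\max(t,0)$ and $\sign(0)=1$. A vector $q\in[0,\infty)^M$, whose coordinates need not sum to one, defines the \emph{vote}
\[
h_q\coloneqq\sum_{i=1}^Mq_ic_i.
\]
We call $q$ \emph{$k$-sparse} if it has at most $k$ nonzero coordinates. \emph{Hoeffding's lemma}~\cite{Hoe63} states that if a random variable $Y$ has mean zero and takes values in an interval of length $\ell$, then $\E e^{\lambda Y}\le e^{\lambda^2\ell^2/8}$ for all $\lambda\in\R$.

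\subsection{Overview of the proof}\label{sec:overview}

The $k$-sparse vectors form a $k$-dimensional set, however large $M$ is. It is therefore enough to assign to each $\mu\in\Delta_\cC$, continuously, a $k$-sparse vector $q(\mu)$ whose vote is accurate with a margin.

\begin{itemize}
\item \textbf{Random prices.} We give $c_i$ a price $b_i=O(\log M)$ with an exponentially distributed discount, and consider the constraints $\ip{w}{c_i}\le b_i$ on $w\in\R^X$. The exponential distribution is memoryless, so a constraint that is reached has a constant chance of being exceeded by more than $1$. Hence a vector $w$ that exceeds no constraint by more than $1$ should reach only a few. Sampling makes this true simultaneously for all $w$ with $\norm{w}_1=O(\log M)$.

\item \textbf{A convex program.} We let $q(\mu)$ minimize a squared hinge loss plus the total price $\sum_ib_iq_i$, with a small quadratic term for uniqueness. At the minimum, the negative gradient of the loss is such a vector $w$, and a concept gets positive weight only if its constraint is reached. Realizability supplies the bound on $\norm{w}_1$.

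\item \textbf{Rounding.} The $k$-sparse vectors are covered by $k+1$ families of small disjoint cubes. The preimages of these cubes form the required cover of $\Delta_\cC$.
\end{itemize}

\section{Sparse votes}\label{sec:votes}

For the rest of the note, set
\[
B\coloneqq\lceil2\ln M\rceil+3,\qquad
s\coloneqq2B^2,\qquad
k\coloneqq\bigl\lceil80\ln\bigl(2(2N)^s\bigr)\bigr\rceil=O(\log^2M\log N).
\]

\subsection{Random prices}\label{sec:prices}

We count constraints using the function
\[
\psi(u)\coloneqq e^u-2e^{2u},
\]
which is positive for $u<-\ln2$ and falls steeply after that. It is a combination of exponentials, so Hoeffding's lemma will control its behavior under sampling. The next lemma plays the role of memorylessness.

\begin{lemma}\label{lem:exp}
If $g$ is exponentially distributed with mean $2$, then $\E e^{\psi(t+g)}\le1$ for every $t\in\R$.
\end{lemma}

\begin{proof}
For $v\ge0$ we have $e^{v-v^2}\le1+v$ and $e^{v^2}\ge1+v^2$. Taking $v=e^u$ gives
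\[
e^{\psi(u)}\le\frac{1+e^u}{1+e^{2u}}=1-e^{u/2}\,\frac{\sinh(u/2)}{\cosh u}.
\]
Since $t+g$ has density $\frac12e^{(t-u)/2}$ on $[t,\infty)$,
\[
\E e^{\psi(t+g)}\le1-\frac{e^{t/2}}2\int_t^\infty\frac{\sinh(u/2)}{\cosh u}\,du.
\]
The integrand is odd, and positive for $u>0$, so the integral is nonnegative.
\end{proof}

\begin{proposition}\label{prop:prices}
There are prices $b_1,\ldots,b_M\in[0,B-1]$ with the following property. If $w\in\R^X$ satisfies
\begin{equation}\label{eq:feasible}
\norm{w}_1\le B\qquad\text{and}\qquad\ip{w}{c_i}\le b_i+1\quad\text{for all }i,
\end{equation}
then $\ip{w}{c_i}\ge b_i$ for at most $k$ indices $i$.
\end{proposition}

\begin{proof}
Let $b_i=B-1-g_i$, where the $g_i$ are independent exponential variables of mean $2$, and define
\[
\Psi(w)\coloneqq\sum_{i=1}^M\psi\bigl(\ip{w}{c_i}-b_i-3\bigr).
\]
By Lemma~\ref{lem:exp} and independence, $\E e^{\Psi(w)}\le1$ for each fixed $w$. Let $W$ be the set of averages of $s$ vectors from $\{\pm B\one_x:x\in X\}$, with repetitions allowed, so that $|W|\le(2N)^s$. By Markov's inequality and a union bound, $\Psi$ exceeds $\ln(2|W|)$ somewhere on $W$ with probability at most $1/2$. Some price is negative with probability at most $Me^{-(B-1)/2}\le1/e$. We can therefore fix prices in $[0,B-1]$ for which $\Psi\le k/80$ on $W$.

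Now let $w$ satisfy~\eqref{eq:feasible}. As $\norm{w}_1\le B$, it is the mean of a distribution on the vectors $\pm B\one_x$. Let $\widehat w\in W$ be the average of $s$ independent draws from this distribution, and put
\[
t_i\coloneqq\ip{w}{c_i}-b_i-3\le-2,\qquad d_i\coloneqq\ip{\widehat w-w}{c_i}.
\]
Each $d_i$ is a sum of $s$ independent mean-zero variables with values in intervals of length $2B/s$. Thus $\E e^{d_i}\ge1$ by Jensen's inequality, and $\E e^{2d_i}\le e^{2B^2/s}=e$ by Hoeffding's lemma. It follows that
\[
\frac k{80}\ge\E\Psi(\widehat w)
=\sum_i\E\psi(t_i+d_i)
\ge\sum_i\bigl(e^{t_i}-2e^{2t_i+1}\bigr)
\ge\Bigl(1-\frac2e\Bigr)\sum_ie^{t_i}.
\]
Every index with $\ip{w}{c_i}\ge b_i$ contributes at least $(1-2/e)e^{-3}>1/80$ to the right-hand side, so there are at most $k$ of them.
\end{proof}

\subsection{A convex program}\label{sec:program}

Let $\Sigma$ be the set of $k$-sparse vectors in $[0,2B]^M$.

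\begin{proposition}\label{prop:votes}
For every $\eta>0$, there is a continuous map $\mu\mapsto q(\mu)$ from $\Delta_\cC$ to $\Sigma$ such that
\begin{equation}\label{eq:hinge}
\E_{(x,y)\sim\mu}\bigl(1-yh_{q(\mu)}(x)\bigr)_+^2\le\eta.
\end{equation}
\end{proposition}

\begin{proof}
Take the prices of Proposition~\ref{prop:prices}, and let $q(\mu)$ minimize
\[
F_\mu(q)\coloneqq\frac B\eta\,\E_{(x,y)\sim\mu}\bigl(1-yh_q(x)\bigr)_+^2+\sum_ib_iq_i+\frac{\norm{q}_2^2}{4B}
\]
over $q\in[0,\infty)^M$. All three terms are nonnegative, convex and differentiable, and the last one ensures that the minimizer exists and is unique. Let $c_j$ be a concept with $\loss_\mu(c_j)=0$. Comparison with the $j$th standard basis vector gives $F_\mu(q(\mu))\le b_j+1/(4B)\le B$. This implies both~\eqref{eq:hinge} and $\norm{q(\mu)}_2\le2B$.

If $\mu_n\to\mu$, then every limit point of the bounded sequence $q(\mu_n)$ minimizes $F_\mu$, because $F$ is jointly continuous in $\mu$ and $q$. By uniqueness, $q(\mu_n)\to q(\mu)$. Hence the map is continuous.

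To prove sparsity, write $q=q(\mu)$ and set
\[
w\coloneqq\frac{2B}\eta\,\E_{(x,y)\sim\mu}\Bigl[\bigl(1-yh_q(x)\bigr)_+\,y\,\one_x\Bigr]\in\R^X,
\qquad\text{so that}\qquad
\frac{\partial F_\mu}{\partial q_i}(q)=b_i+\frac{q_i}{2B}-\ip{w}{c_i}.
\]
At the minimizer these partial derivatives are nonnegative, so $\ip{w}{c_i}\le b_i+1$ for all $i$. Since $y=c_j(x)$ on the support of $\mu$, we have $w(x)c_j(x)\ge0$ for every $x$, and therefore
\[
\norm{w}_1=\ip{w}{c_j}\le b_j+1\le B.
\]
Thus $w$ satisfies~\eqref{eq:feasible}. Whenever $q_i>0$, the $i$th partial derivative vanishes, and so $\ip{w}{c_i}\ge b_i$. By Proposition~\ref{prop:prices}, this happens for at most $k$ indices.
\end{proof}

\section{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of the main theorem}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$, and take $q(\mu)$ from Proposition~\ref{prop:votes} with $\eta=\eps/4$. For every $p\in\Sigma$,
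\begin{equation}\label{eq:margin}
\norm{p-q(\mu)}_1\le\tfrac12\quad\Longrightarrow\quad\loss_\mu(\sign h_p)\le\eps.
\end{equation}
Indeed, if $\sign h_p(x)\ne y$, then $yh_{q(\mu)}(x)\le yh_p(x)+\frac12\le\frac12$, and by~\eqref{eq:hinge} this has probability at most $4\eta$.

Put $\tau=1/(8k^2)$. For each integer $m$, give the open interval $(m\tau,(m+1)\tau)$ the color $m\bmod(k+1)$. The vectors in $\R^M$ with no coordinate of a given color form a family of closed cubes of side $kτ$, at mutual distance at least $\tau$. There are $k+1$ colors and $0$ is uncolored, so every $k$-sparse vector misses some color. Hence the $k+1$ families cover $\Sigma$.

Let $\{D_a\}_{a\in A}$ be the finitely many cubes in these families that meet $\Sigma$, and choose $p_a\in D_a\cap\Sigma$. The sets
\[
R_a\coloneqq\{\mu\in\Delta_\cC:q(\mu)\in D_a\}
\]
are closed and cover $\Delta_\cC$. Each $\mu$ lies in at most $k+1$ of them, one for each family. If $\mu\in R_a$, then $p_a$ and $q(\mu)$ differ in at most $2k$ coordinates, so $\norm{p_a-q(\mu)}_1\le2k\cdot k\tau=1/4$. By~\eqref{eq:margin}, the hypothesis $h_a\coloneqq\sign h_{p_a}$ has loss at most $\eps$ on $R_a$. As $k$ does not depend on $\eps$,
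\[
\LR(\cC)\le k+1=O(\log^2M\log N).\qedhere
\]
\end{proof}

The theorem is now proved. We close with the by-product mentioned in the introduction.

\begin{remark}[Sample complexity]\label{rem:samples}
Let $0<\eps,\delta<1$. Consider the learner that forms the empirical distribution $\widehat\mu\in\Delta_\cC$ of $n$ independent examples from $\mu$, and outputs $h_a$ for the first $a$ with $q(\widehat\mu)\in D_a$. We claim that $n=O(B^6k^8\eps^{-2}\log(M/\delta))$ examples suffice for the output to lie, with probability at least $1-\delta$, in a list of at most $k+1$ hypotheses of loss at most $\eps$ that depends only on $\mu$.

Write $q=q(\mu)$ and $\widehat q=q(\widehat\mu)$. List those $h_a$ for which $D_a\cap\Sigma$ has a point at $\ell_1$ distance less than $\tau/2$ from $q$. Each family of cubes contributes at most one hypothesis, and each listed hypothesis is accurate by~\eqref{eq:margin}, since $\norm{p_a-q}_1\le1/4+\tau/2$. So it suffices to ensure that $\norm{q-\widehat q}_1<\tau/2$. Sparsity gives the first inequality below. The second follows from the $\frac1{2B}$-strong convexity of $F_{\widehat\mu}$ and the first-order conditions at $q$ and $\widehat q$:
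\[
\frac{\norm{q-\widehat q}_1^2}{4Bk}\le\frac{\norm{q-\widehat q}_2^2}{2B}
\le\ip{\xi}{q-\widehat q},
\qquad\text{where }\xi\coloneqq\nabla F_{\widehat\mu}(q)-\nabla F_\mu(q).
\]
Hence $\norm{q-\widehat q}_1\le4Bk\norm{\xi}_\infty$. Each coordinate of $\xi$ is a centered average of $n$ independent variables bounded in absolute value by $H=8B(1+2Bk)/\eps$. Hoeffding's inequality~\cite{Hoe63} and a union bound give $\Pr[\norm{\xi}_\infty\ge\gamma]\le2Me^{-n\gamma^2/(2H^2)}$, and the claim follows by taking $\gamma=\tau/(8Bk)$.
\end{remark}

\begin{thebibliography}{BHHLT26b}

\bibitem[BHHLT26a]{BHHLT26a}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations.
arXiv:2606.18236, 2026.

\bibitem[BHHLT26b]{BHHLT26b}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
A polylogarithmic bound for list replicability.
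arXiv preprint, October 2026.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Stability and replicability in learning.
In \emph{FOCS}, 2023.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning.
In \emph{NeurIPS}, 2023.

\bibitem[FHMNV26]{FHMNV26}
F.~Frick, K.~Hosseini, E.~Myzelev, A.~Narnapatti, and A.~Vasileuski.
Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel--Lindenstrauss--Milman theorem.
arXiv:2609.10402, 2026.

\bibitem[Fil20]{Fil20}
A.~Filtser.
Scattering and sparse partitions, and their applications.
arXiv:2001.04447, 2020.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
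Reproducibility in learning.
In \emph{STOC}, 2022.

\bibitem[MB10]{MB10}
N.~Meinshausen and P.~B\"uhlmann.
Stability selection.
\emph{J. R. Statist. Soc. B}, 72(4):417--473, 2010.

\bibitem[MPX13]{MPX13}
G.~L. Miller, R.~Peng, and S.~C. Xu.
Parallel graph decompositions using random shifts.
In \emph{SPAA}, 2013. arXiv:1307.3692.

\bibitem[Ost65]{Ost65}
P.~A. Ostrand.
Dimension of metric spaces and Hilbert's problem 13.
\emph{Bull. Amer. Math. Soc.}, 71:619--622, 1965.

\bibitem[Pis81]{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem[WZZ06]{WZZ06}
L.~Wang, J.~Zhu, and H.~Zou.
The doubly regularized support vector machine.
\emph{Statistica Sinica}, 16:589--615, 2006.

\bibitem[ZH05]{ZH05}
H.~Zou and T.~Hastie.
Regularization and variable selection via the elastic net.
\emph{J. R. Statist. Soc. B}, 67(2):301--320, 2005.

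\bibitem[Zha26a]{Zha26a}
G.~Zhang.
Manuscript giving a polylogarithmic bound on list replicability, 2026.
Cited as described in~\cite{BHHLT26b,Zha26b}.

\bibitem[Zha26b]{Zha26b}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
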